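# Learning with Radial Similarity Functions When the Metric Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a radial kernel, in an unknown Mahalanobis metric on $\mathbb R^d$, is a good similarity function with margin $\gamma$ and no margin violations. We show that one linear program of size $d^{O(1/\gamma)}$ learns the target, without recovering the metric. For convex combinations over $r$ unknown metrics the exponent is $O(r/\gamma)$, and for the usual kernel margin it is $O(r/\gamma^2)$. For fixed $r$ and small fixed $\gamma$, these exponents are optimal up to constants among all fixed embeddings. The main tool is a rational approximation theorem for Gaussian networks that is independent of both width and dimension. In contrast, any constant rate of margin violations rules out polynomial statistical query algorithms.

## 1 Introduction

Much of the success of a kernel method depends on the choice of kernel, so one would like to make that choice from data. For convex combinations of a given list of kernels this is a convex problem [17]. Balcan, Blum and Srebro [3] treated lists of general similarity functions by mapping the data into one feature space that serves every convex combination at once. For a continuous family their method must enumerate a net. They asked whether, for natural families, the choice of similarity function and the learning of the target can be merged into one efficient optimization problem.

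The basic example is the family of Gaussian kernels $\exp(-(x-x')^\top A(x-x'))$ on $\mathbb R^d$, where $A\succeq0$ is arbitrary. Srebro and Ben-David [22] showed that $\tilde O(d^2+1/\gamma^2)$ examples suffice at margin $\gamma$ and constant accuracy. The known algorithms search for the kernel by gradient descent [8, 25] or by global nonconvex optimization [1]. There are efficient methods when the Euclidean metric is fixed [16] or the unknown linear map has bounded norm [21]. To our knowledge, no polynomial-time algorithm was known for unrestricted $A$, even at constant margin and without noise.

We study this question for radial similarity functions whose metric, bandwidths and profile are all unknown. No assumption is made on the input distribution beyond the margin.

**(a) One linear program suffices.** Suppose a combination of radial similarity functions in $r$ unknown metrics is good with margin $\gamma$ and no violations. Then the target is the sign of a polynomial of degree $O(r/\gamma)$, and can be learned with $d^{O(r/\gamma)}$ time and examples. For the kernel notion of margin the degree is $O(r/\gamma^2)$ (Theorem 2). As in [3], the algorithm outputs a classifier and not a similarity function.

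**(b) The exponents are optimal.** For fixed $r$ and $\gamma\le1/5$, every embedding that makes all such problems linearly separable has dimension $d^{\Omega(r/\gamma)}$, respectively $d^{\Omega(r/\gamma^2)}$ (Theorem 4). Statistical query algorithms obey the same lower bounds for small $\gamma$, with $\sqrt r$ in place of $r$ (Theorem 5).

**(c) Wrong labels and margin violations behave differently.** For a single Gaussian kernel, if all points have margin, then adversarial label noise can be handled in polynomial time at any fixed margin and accuracy (Theorem 3). If instead any constant fraction of the points may violate the margin, no polynomial statistical query algorithm exists, even at margin $2/5$ (Theorem 5).

Result (a) rests on an approximation theorem (Theorem 1). Consider any signed average of Gaussians in a common metric, with arbitrary centers and bandwidths. In every dimension, it is uniformly within $O(1/n)$ of a rational function of degree $2n$.

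## 2 Good Radial Similarity Functions

A learning problem is a distribution $P$ over pairs $(x,\ell)\in\mathbb R^d\times\{-1,1\}$. Throughout, $d\ge2$ and $0<\gamma\le1$. We use two notions of margin.

**Definition 1 ([2, 3])** *A function $K:\mathbb R^d\times\mathbb R^d\to[-1,1]$ is **$(\epsilon,\gamma,\tau)$-good** for $P$ if there is a (possibly randomized) set $R$ of probability at least $\tau$ whose score*
$$g(x)=\mathbf E_{(x',\ell')\sim P}[\ell'K(x,x')\mid x'\in R]$$
*satisfies $\ell g(x)\ge\gamma$ with probability at least $1-\epsilon$. It is good **in hinge loss** if instead $\mathbf E[1-\ell g(x)/\gamma]_+\le\epsilon$.*

**Definition 2** *A positive semidefinite $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$ has **kernel margin** $\gamma$ on $P$ if there are $\beta$ with $\|\beta\|\le1$ and $b\in\mathbb R$ such that $\ell(\langle\beta,\varphi(x)\rangle+b)\ge\gamma$ almost surely.*

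Next we describe the family to be searched. For $A\succeq0$ write $D_A(x,c)=(x-c)^\top A(x-c)$. This is a squared seminorm of $x-c$, so
$$D_A(x,y)\le2D_A(x,c)+2D_A(c,y).\tag{1}$$
For $\chi\ge1$, the *cone of distortion $\chi$* around $A$ is the set $\{aB: a\ge0,\ A\preceq B\preceq\chi A\}$. When $\chi=1$, it consists of one metric at all bandwidths.

**Definition 3** *A **Gaussian network** over a set of matrices is a function*
$$f(x)=\int e^{-D_B(x,c)}\,d\pi(c,B),$$
*where $B$ ranges over that set and $\pi$ is a signed measure of total variation at most $1$. The class $\mathcal K_{r,\chi}$ consists of the functions*
$$K(x,x')=\int e^{-D_B(x,x')}\,dp_{x'}(B),$$
*where the signed measures $p_{x'}$ have total variation at most $1$, depend measurably on $x'$, and are all carried by the same $r$ cones of distortion $\chi$.*

Already $\mathcal K_{1,1}$ is a large class. By Schoenberg's theorem [20], a continuous radial kernel that has unit diagonal and is positive semidefinite in every dimension is a probability mixture of Gaussians. This is what "radial kernel" means here. It covers the Gaussian, Laplace, Matérn and Cauchy kernels, in any Mahalanobis metric. The class also contains indefinite functions, such as differences of Gaussians, and functions whose bandwidth varies with $x'$. Taking $\chi>1$ allows the shape of the metric to vary as well.

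## 3 Rational Approximation in Any Dimension

Since $A$ is unrestricted, the data may be spread over arbitrarily many bandwidths. Approximating a Gaussian by a polynomial on a ball containing the data therefore gives no degree bound. Rational functions avoid this difficulty.

**Theorem 1** *Let $f$ be a Gaussian network over one cone of distortion $\chi$, and let $n\ge1$ be an integer. There are real polynomials $H,Q$ of degree at most $2n$, with $Q>0$ everywhere, such that*
$$\sup_{x\in\mathbb R^d}\left|f(x)-\frac{H(x)}{Q(x)}\right|\le\frac{18000\,\chi}{n}.$$

The network may have infinitely many units, so we cannot give each unit its own denominator. We instead choose $n$ quadratic denominators for all units to share. A given unit may be approximated badly. But at each point $x$, the error of a unit is exponentially small in $n$ times the total influence of the units closer to $x$. These errors sum to $O(\chi/n)$.

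**Proof:** Let the cone be around $A$, and write $D=D_A$.

*Step 1: from Gaussians to simple fractions.* Let $\Gamma$ be the contour that comes from infinity along the ray $\arg w=-3\pi/4$, follows the unit circle through $1$, and leaves along $\arg w=3\pi/4$. For $t\ge0$, the residue theorem gives
$$e^{-t}=\int_\Gamma\frac{w}{w+t}\cdot\frac{e^w\,dw}{2\pi i\,w}.$$
The measure here has total variation at most $\frac1{2\pi}\big(\frac{3\pi e}2+2\sqrt2\big)<3$. Replacing $t$ by $at$, for $a>0$, amounts to replacing $w$ by $w/a$ in the first factor. Units with $a=0$ are constant and need no approximation. It therefore suffices to achieve error $6000\chi/n$ for
$$f(x)=\operatorname{Re}\int\frac{w}{L_z(x)}\,d\mu(z),\qquad L_z(x)=w+D_B(x,c).$$
Here $z=(c,B,w)$, with $A\preceq B\preceq\chi A$, $w\neq0$ and $|\arg w|\le3\pi/4$. The measure $\mu$ is complex, and $\nu=|\mu|$ has mass at most $1$.

For each $z$ put $s=|w|$, $\omega=e^{-i\arg(w)/2}$, and
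$$q_z(x)=s+D(x,c),\qquad\tilde q_z(x)=s+D_B(x,c),\qquad\phi_z(x)=s/q_z(x)\le1.$$
Since $\cos(3\pi/8)>1/3$, we have
$$q_z\le\tilde q_z\le\chi q_z,\qquad\tilde q_z/3\le\operatorname{Re}(\omega L_z)\le|L_z|\le\tilde q_z.\tag{2}$$
In particular $|w/L_z|\le3\phi_z$.

*Step 2: choosing the denominators.* Define $\mathrm{Box}(x,T)=\{z:q_z(x)\le T\}$. Start with $\nu_0=\nu$. At step $j$, stop if no box has $\nu_{j-1}$-mass at least $1/n$. Otherwise let $T_j$ be the infimum of $T$ over all such boxes. It is positive, because $\nu\{|w|\le T\}\to0$ as $T\to0$.

Choose such a box $\mathrm{Box}(c_j,s_j)$ with $s_j\le2T_j$. Choose a measure $0\le\lambda_j\le\nu_{j-1}$ of mass exactly $1/n$ inside it, and set $\nu_j=\nu_{j-1}-\lambda_j$. There are at most $n$ steps, and the $T_j$ are nondecreasing. Put
$$q_j(x)=s_j+D(x,c_j),\qquad\phi_j=s_j/q_j,\qquad Q=\prod_jq_j.$$
We claim that for every $x$ and $T$,
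$$F_x(T):=\int_{\mathrm{Box}(x,T)}\phi_z(x)\,d\nu(z)\ \le\ \frac1n\Big(1+3\sum_{j:\,q_j(x)\le8T}\phi_j(x)\Big).\tag{3}$$

To see this, suppose $z\in\mathrm{Box}(c_j,s_j)$, so that $s+D(c,c_j)\le s_j$. By (1),
$$q_j(x)\le3s_j+2D(x,c).\tag{4}$$
Dividing by $s_j\ge s$ gives $\phi_z(x)\le3\phi_j(x)$.

Let $J$ be the number of steps with $T_j\le T$, and write $\nu=\nu_J+\sum_{j\le J}\lambda_j$. The measure $\nu_J$ gives $\mathrm{Box}(x,T)$ mass less than $1/n$. Each $\lambda_j$ with $j\le J$ contributes at most $3\phi_j(x)/n$ to $F_x(T)$. If it contributes at all, then (4) and $s_j\le2T$ give $q_j(x)\le8T$. This proves (3).

*Step 3: the approximation.* Define
$$\theta_{zj}=\frac{s_j}{2(s+s_j+D(c,c_j))},\qquad\zeta_{zj}(x)=\frac{\theta_{zj}\,\omega L_z(x)}{3\chi\,q_j(x)},\qquad E_z=\prod_j(1-\zeta_{zj}).$$
The polynomial
$$Q(1-E_z)=\prod_jq_j-\prod_j\Big(q_j-\frac{\theta_{zj}\omega}{3\chi}L_z\Big)$$
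is divisible by $L_z$. Hence $Q(1-E_z)w/L_z$ is a polynomial in $x$ of degree at most $2n$. We show below that $|E_z|\le1$, so this polynomial is bounded by $6Q(x)$ at each $x$. Polynomials of degree at most $2n$ form a finite-dimensional space, so
$$H=\operatorname{Re}\int Q\,(1-E_z)\frac w{L_z}\,d\mu(z)$$
is one of them. Moreover,
$$|f(x)-H(x)/Q(x)|\le3\int\phi_z(x)\,|E_z(x)|\,d\nu(z).\tag{5}$$

*Step 4: the error.* Fix $x$, and let $u=\theta_{zj}\tilde q_z/(\chi q_j)$. By (1), $q_z\le s+2D(c,c_j)+2D(x,c_j)$. Hence $\theta_{zj}q_z\le q_j$, and so $u\le1$. By (2), $\operatorname{Re}\zeta_{zj}\ge u/9$ and $|\zeta_{zj}|\le u/3$. Therefore
$$|1-\zeta_{zj}|^2\le1-\frac{2u}9+\frac{u^2}9\le e^{-u/9}.$$
Also by (1), $s+s_j+D(c,c_j)\le2(q_z+q_j)$. So whenever $q_j\le8q_z$,
$$u\ge\frac{\phi_j}{\chi}\cdot\frac{q_z}{4(q_z+q_j)}\ge\frac{\phi_j}{36\chi}.$$
Multiplying over $j$ and applying (3) with $T=q_z(x)$ gives
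$$|E_z(x)|\le\exp\Big(-\frac1{648\chi}\sum_{j:\,q_j\le8q_z}\phi_j\Big)\le\exp\Big(-\frac{nF_x(q_z(x))-1}{1944\chi}\Big).$$
The function $F_x$ is the right-continuous distribution function of $q_z(x)$ under the measure $\phi_z(x)\,d\nu(z)$. Any such function satisfies $\int e^{-aF}dF\le\int_0^\infty e^{-av}dv=1/a$. Thus (5) is at most $3e^{1/1944}\cdot1944\chi/n\le6000\chi/n$. ∎

The ancestors of this theorem concern one complex variable. Pekarskii [18] proved the rate $1/n$ for analytic functions on the disk whose derivative lies in the Hardy space $H^1$. The product $E_z$ imitates the classical error formula for rational interpolation with prescribed poles [24], and Step 2 is a stopping-time argument of a familiar kind. What is new is that they can be combined using only (1), so the dimension never enters. Known rational approximations of neural networks [23] have degree growing with the width.

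## 4 Learning with an Unknown Metric

We now show that a single embedding, by monomials, serves every similarity function in $\mathcal K_{r,\chi}$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Suppose that either*

1. *some $K\in\mathcal K_{r,\chi}$ is $(0,\gamma,\tau)$-good for $P$ with $\tau>0$, and $\Delta=\lceil Cr\chi/\gamma\rceil$; or*
2. *some positive semidefinite $K\in\mathcal K_{r,\chi}$ has kernel margin $\gamma$ on $P$, and $\Delta=\lceil Cr\chi/\gamma^2\rceil$.*

*Then some polynomial $p$ of degree at most $\Delta$ satisfies $\ell p(x)>0$ almost surely. Consequently, let $N=\binom{d+\Delta}{\Delta}\le(d+1)^\Delta$, and draw $O\big((N\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$ examples $(x_j,\ell_j)$. The linear program*
$$\text{find $p$ of degree at most $\Delta$ with }\ \ell_j\,p(x_j)\ge1\ \text{ for all }j$$
*is almost surely feasible. With probability at least $1-\delta$, every solution has error at most $\epsilon$.*

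The bound does not involve $\tau$, the radius of the data, or the norms and condition numbers of the $r$ unknown matrices. The running time is polynomial in $N$, the sample size and the bit length of the examples.

**Proof:** Let $g=\int K(\cdot,x')\,d\lambda(x')$, where $\lambda$ is a signed measure of total variation at most $1$. Splitting by cones gives $g=\sum_{i\le r}\alpha_if_i$. Here $\alpha_i\ge0$, $\sum\alpha_i\le1$, and each $f_i$ is a Gaussian network over one cone. Apply Theorem 1 to each $f_i$ and take a common denominator. For any $\eta\in(0,1]$, this gives
$$\sup|g-H/Q|\le\eta,\qquad Q>0,\qquad\deg H,\deg Q=O(r\chi/\eta).\tag{6}$$

In case 1, the score of Definition 1 is such a $g$. Take $\eta=\gamma/2$ and $p=H$.

In case 2, we first use the perceptron argument. Start from $v=\beta$. While some $x\in\mathbb R^d$ has $|\langle v,\varphi(x)\rangle|>\gamma/2$, subtract $\pm(\gamma/2)\varphi(x)$ from $v$, with the sign of that inner product. Since $K(x,x)\le1$, each step reduces $\|v\|^2$ by at least $\gamma^2/4$. There are thus at most $4/\gamma^2$ steps, and their coefficients have total absolute value at most $2/\gamma$. So some $g$ as above satisfies
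$$|\langle\beta,\varphi(x)\rangle-(2/\gamma)g(x)|\le\gamma/2\quad\text{for all }x.$$
Take $\eta=\gamma^2/8$ in (6), and $p=(2/\gamma)H+bQ$.

In both cases a multiple of $p$ is feasible. The sample bound is the VC bound for linear separators in $\mathbb R^N$. ∎

Clearing denominators to obtain a sign representation is due to Beigel, Reingold and Spielman [4]. Klivans and Servedio [15] used it to learn intersections of halfspaces with a margin. For one Gaussian kernel, that idea gives a short proof of a weaker bound. The perceptron argument leaves $O(1/\gamma^2)$ units, and each has a sufficiently accurate rational approximation of degree $O(\log(1/\gamma))$ [9]. The resulting degree is $O(\gamma^{-2}\log(1/\gamma))$ under either definition. Sharing denominators is what gives the optimal exponents and allows infinite mixtures.

Theorem 2 extends to any fixed continuous profile $\kappa:[0,\infty)\to[-1,1]$ that has a limit at infinity. By the Weierstrass theorem, $\kappa(t)$ is uniformly within $\gamma/2$ of a polynomial in $e^{-t}$. So if $\kappa(D_A(x,x'))$ is $(0,\gamma,\tau)$-good for some $A$, the degree is bounded in terms of $\kappa$ and $\gamma$ alone.

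Since the target is a halfspace in the monomial embedding, it can also be learned from statistical queries [5]. If each label is flipped with a probability of at most $\eta<1/2$ that may depend on $x$, the algorithm of [11] reaches error $\eta+\epsilon$. Both run in time polynomial in $N$, $1/\epsilon$ and the bit length. For one Gaussian kernel we can allow arbitrary labels, at the price of a larger exponent.

**Theorem 3** *Let $g$ be a Gaussian network over a single matrix $A$. Suppose $|g(x)|\ge\gamma$ almost surely under $P$, with no assumption on the labels. For $0<\epsilon\le1/2$, $L_1$ polynomial regression of degree $\Delta=2^{O(1/\gamma)}\log(1/\epsilon)$ finds a classifier of expected error at most $\Pr[\ell\ne\operatorname{sign}g(x)]+\epsilon$. It uses $\mathrm{poly}(d^\Delta/\epsilon)$ examples and time polynomial in the size of its input.*

In particular, this applies when a Gaussian kernel is $(0,\gamma,\tau)$-good and an adversary then corrupts the labels.

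**Proof:** By the theorem of Kalai, Klivans, Mansour and Servedio [14], it suffices to find a polynomial of degree $\Delta$ within $\epsilon$ of $\operatorname{sign}g$ in $L_2(P)$. We find one that is uniformly close on $G=\{x:|g(x)|\ge\gamma\}$.

Measure distances by $\sqrt{D_A}$, and let $\rho=\sqrt{\ln(2/\gamma)}$. The ball of radius $\rho$ around any $x\in G$ has $|\pi|$-mass at least $\gamma/2$. Taking a maximal disjoint family of these balls shows that $G$ is covered by $k\le2/\gamma$ balls of radius $2\rho$.

Fix a center $c$. As $x$ ranges over $G$, the distance $s=\sqrt{D_A(x,c)}$ stays in $k$ intervals of length $4\rho$. Let
$$n=\big\lceil\max\{(16\rho)^4,\ 2\cdot16^{k+1}/\gamma\}\big\rceil.$$
Let $e_1\le e_2\le\cdots$ be those right endpoints of the intervals that exceed $\sqrt n$. With $m_j=16^jn$, define
$$p_c=\Big(1-\frac{s^2}n\Big)^n\prod_j\Big(1-\frac{s^4}{e_j^4}\Big)^{m_j}.$$
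This is a polynomial in $x$ of degree $2^{O(1/\gamma)}$.

Suppose $s\le\sqrt n$. Then all factors lie in $[0,1]$, and $0\le e^{-s^2}-(1-s^2/n)^n\le s^4e^{-s^2}/n$. The product over $j$ is at least $1-s^4\sum_jm_j/n^2$. Since $s^4e^{-s^2}<1$, we get $|p_c-e^{-s^2}|\le16^{k+1}/n\le\gamma/2$.

Now suppose $x\in G$ and $s>\sqrt n$. Let $j$ be the least index with $s\le e_j$. Then $s\ge e_j-4\rho$, so
$$0\le1-s^4/e_j^4\le16\rho/e_j\le e_j^{-1/2}.$$
The later factors lie in $[0,1]$. Bounding the earlier ones by powers of $e_j$ gives
$$|p_c|\le e_j^{\,2n+4\sum_{i<j}m_i-m_j/2}\le e_j^{-7m_j/30}\le1/n.$$
Also $e^{-s^2}\le1/n$, so the error is again at most $\gamma/2$.

Integrating over $c$, in the finite-dimensional space of such polynomials restricted to $G$, gives a polynomial within $\gamma/2$ of $g$ on $G$. Compose it with a univariate polynomial that is within $\epsilon$ of the sign function on $[-2,-\gamma/2]\cup[\gamma/2,2]$. By Hoeffding's inequality, a Bernstein polynomial of degree $O(\gamma^{-2}\log(1/\epsilon))$ will do. ∎

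## 5 Lower Bounds

One might hope that a better embedding would reduce the exponents in Theorem 2. We show that it cannot. Say that a measurable map $\Phi:\mathbb R^d\to\mathbb R^N$ *separates* $P$ if some $v$ has $\ell\langle v,\Phi(x)\rangle>0$ almost surely. No margin is required. A *rank-one Gaussian kernel* is $e^{-D_A}$ with $A$ of rank one.

**Theorem 4** *Fix integers $k,r\ge1$. For all large $d$ there is a finite family of problems on $\mathbb R^d$ with the following properties.*

1. *For each problem, some average of $r$ rank-one Gaussian kernels is $(0,\frac1{5k},\frac12)$-good and has kernel margin $\frac1{4\sqrt k}$.*
2. *Any map that separates all the problems has dimension $N\ge c\,d^{kr/12}$, where $c>0$ depends only on $k$ and $r$.*

We start with a degree bound in $r$ variables. Let $F(u)=\sum_{j=0}^k(-1)^je^{-\lambda(u-j)^2}$. Choose $\lambda$ large, and then $\eta\in(0,1/2)$ small, so that

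- $|F|\le1.1$ everywhere;
- $|F(u)|\le0.1$ for $u>k+1$;
- $(-1)^jF(u)\ge0.9$ for $|u-j|<\eta$ and $0\le j\le k$.

Let $I_+$ and $I_-$ be the unions of the intervals $(j-\eta,j+\eta)$ over even and odd $j\in\{0,\dots,k\}$. For $0\le b<r$, let $U_\pm(r,b)$ be the set of $u\in\mathbb R^r$ with at most $b$ coordinates greater than $k+1$ and all other coordinates in $I_\pm$. These two sets are open and disjoint.

**Lemma 1** *A nonzero polynomial $p$ that is nonnegative on $U_+(r,b)$ and nonpositive on $U_-(r,b)$ has degree at least $k(b+1)$.*

**Proof:** Condition a $\mathrm{Binomial}(k,1/2)$ variable on being even, or on being odd, and add independent uniform noise from $(-\eta,\eta)$. The two resulting laws have positive densities on $I_+$ and $I_-$ respectively. Their moments of order less than $k$ agree.

Suppose every variable has degree less than $k$ in $p$. Then $p$ has the same mean under the two product laws. By the sign conditions, that mean is zero and $p$ vanishes on an open set, which is a contradiction. So some variable has degree at least $k$. This settles the case $b=0$.

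If $b>0$, let that variable tend to $+\infty$. Its leading coefficient is a nonzero polynomial of degree at most $\deg p-k$, and it satisfies the sign conditions for $(r-1,b-1)$. The lemma follows by induction. ∎

**Proof of Theorem 4:** Write $U_\pm=U_\pm(r,\lfloor r/2\rfloor)$, $n=\lceil kr/2\rceil$ and $m=\lfloor d/r\rfloor$. View an example as an $r\times m$ matrix $x$, setting any remaining coordinates to zero. For large $m$ there is a set $W$ of $m^n$ unit vectors in $\mathbb R^m$ whose pairwise inner products are at most $m^{-1/3}$ in absolute value. Normalized random sign vectors have this property by Hoeffding's inequality.

*The problems.* For $w\in W$, let $u=xw\in\mathbb R^r$, and give $x$ the label $\pm1$ when $u\in U_\pm$. Half the mass of $P_w$ is standard Gaussian conditioned on $u\in U_+\cup U_-$. The other half is uniform on $R=\{j\mathbf 1w^\top:0\le j\le k\}$. The kernel $\frac1r\sum_ie^{-\lambda(u_i-u_i')^2}$ has score
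$$g(x)=\frac1{(k+1)r}\sum_iF(u_i).$$
Hence $\ell g\ge0.4/(k+1)\ge1/(5k)$. The squared norm of $g$ in the kernel's feature space is $\mathbf E[\ell g\mid R]\le1.1/(k+1)$. Normalizing gives kernel margin at least $1/(4\sqrt k)$.

*A correlation bound.* From now on $x$ is standard Gaussian, $w$ is independent and uniform on $W$, and $\delta=m^{-n/6}$. Call a bounded function $\psi$ on $\mathbb R^r$ *null* if it is orthogonal, under the Gaussian measure, to all polynomials of degree less than $n$. For null $\psi$, the Hermite expansion gives
$$|\mathbf E_x\psi(xw)\psi(xw')|\le|\langle w,w'\rangle|^n\,\|\psi\|_2^2.$$
So for any unit vectors $a(x)$ and $b(w)$ in a common Euclidean space,
$$\big|\mathbf E\,\psi(xw)\langle a(x),b(w)\rangle\big|^2\le\mathbf E_x\big\|\mathbf E_w\psi(xw)b(w)\big\|^2\le2\delta^2\|\psi\|_2^2.\tag{7}$$

*Two null functions.* Call a bounded $\psi$ *consistent* if it is nonnegative on $U_+$, nonpositive on $U_-$ and zero elsewhere. Consider the functionals $p\mapsto\mathbf E\psi p$ on polynomials of degree less than $n$, for consistent $\psi$. They form a convex cone. If this cone were not the whole dual space, some nonzero $p$ would satisfy $\mathbf E\psi p\ge0$ for every consistent $\psi$. That contradicts Lemma 1.

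Fix a ball $O\subset U_+$. By the above, there is a consistent $\psi'$ such that $\psi_1=1_O+\psi'$ is null. The monomials are linearly independent on $O$, so there is also a bounded $h$ supported on $O$ such that $1-h$ is null. Both functions depend only on $k$ and $r$, as do the constants below.

*The dimension bound.* Suppose $\Phi$ separates each $P_w$, using the vector $v_w$. We may assume $N\le|W|$. Perturb the $v_w$ so that any $N$ of them are linearly independent. For a small enough perturbation, the pairs $(x,w)$ with $xw\in U_+\cup U_-$ that lose the correct sign have probability at most $\delta$.

Forster's theorem [13] states that for vectors in such general position there is an invertible $T$ for which $b(w)=Tv_w/\|Tv_w\|$ satisfies $\mathbf E_w\,b(w)b(w)^\top=I/N$. Let $a(x)$ be the normalization of $T^{-\top}\Phi(x)$, or any unit vector if $\Phi(x)=0$. Put $Z=\langle a(x),b(w)\rangle$. Then $|Z|\le1$ and $\mathbf EZ^2=1/N$.

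Outside an event of probability $\delta$ we have $\psi_1(xw)Z\ge1_O(xw)|Z|$. So (7) gives $\mathbf E[1_O|Z|]=O(\delta)$. Since $Z^2=\langle a\otimes a,b\otimes b\rangle$, (7) also gives $|\mathbf E(1-h)Z^2|=O(\delta)$. Therefore
$$\frac1N=\mathbf E(1-h)Z^2+\mathbf E\,hZ^2\le O(\delta)+\|h\|_\infty\,\mathbf E[1_O|Z|]=O(\delta).$$
Thus $N=\Omega(m^{n/6})=\Omega(d^{kr/12})$. ∎

Combining Forster's theorem with a dual polynomial follows Razborov and Sherstov [19], and hiding a moment-matching function along a random direction follows [12]. Bouland et al. [7] showed that a majority with a gap can have high threshold degree. Lemma 1 gives the product of $r$ and $k$ that is needed here.

An adaptive algorithm need not use a fixed embedding, so we also consider statistical queries. Suppose a class contains $M\ge16$ labelings that are pairwise uncorrelated under one distribution. Then learning it to error $1/4$ with queries of tolerance $M^{-1/3}$ requires at least $M^{1/3}/2$ queries [6].

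**Theorem 5** *For each of the following statements, with its parameters fixed and $d$ large, there is a distribution on $\{0,\pm1\}^d$ under which it holds.*

1. *Let $k,r\ge1$ be integers. There are at least $d^{k\sqrt r/36}$ pairwise uncorrelated labelings. For each, some average of at most $r$ rank-one Gaussian kernels is $(0,\frac1{10k},1)$-good and has kernel margin $\frac1{10\sqrt k}$.*
2. *Let $\epsilon,C>0$. There are at least $d^C$ pairwise uncorrelated labelings. For each, a single rank-one Gaussian kernel is $(\epsilon,\frac25,1)$-good, and is also $(\epsilon,\frac25,1)$-good in hinge loss.*

**Proof:** Let $b$ be the largest power of two with $b^2\le r$, so $b>\sqrt r/2$. Define
$$G(u)=\frac1{2k}\sum_{h=0}^{2k-1}(-1)^he^{-\lambda(u-\cos(\pi h/k))^2}.$$
Each value of the cosine comes from one or two indices $h$, and these have the same parity. So we can fix $\lambda$ large enough that $|G|\le1.01/k$ everywhere and $(-1)^hG(\cos(\pi h/k))\ge0.49/k$ for every integer $h$.

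Let $s$ be a large multiple of $2b$, and put $m=bks$ and $t=18s$. Call $h$ *central* if $|h-m/2|\le ks=m/b$. Let $p$ be the Taylor polynomial of $\cos(\pi h/k)$ at $m/2$, of degree less than $t$. At central $h$, its error is at most $(\pi s)^t/t!\le2^{-t}$.

Let $n=\lfloor d^{1/t}\rfloor-1$, and draw $z$ uniformly from $\{\pm1\}^n$. Let $x$ list the multilinear monomials in $z$ of degree less than $t$, padded with zeros. The labelings are the parities $\ell_S=\prod_{j\in S}z_j$ with $|S|=m$. They are pairwise uncorrelated, and there are $\binom nm=\Omega(d^{bk/18})$ of them. For large $d$ this exceeds $d^{k\sqrt r/36}$.

Take a Hadamard matrix of order $b^2$, and repeat each column $m/b^2$ times, which is an even number. The resulting rows $a_i\in\{\pm1\}^m$ are orthogonal, and each has an even number of negative entries. Fix $S$, and let $h_i$ be the Hamming distance between $z_S$ and $a_i$. Then $\ell_S=(-1)^{h_i}$ for every $i$. Bessel's inequality gives $\sum_i(m-2h_i)^2\le m^2$. Hence, for every $z$, at least three quarters of the $h_i$ are central.

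The quantity $u_i=p(h_i)$ is linear in $x$. So $K_i=e^{-\lambda(u_i-u_i')^2}$ is a rank-one Gaussian kernel. Let $g_i$ be its score when $R$ is the whole space.

As $s\to\infty$, a $\mathrm{Binomial}(m,1/2)$ variable is central with probability tending to one, and its residue modulo $2k$ tends to uniform. So $g_i(x)-G(u_i)\to0$, uniformly in $x$, $n$ and $S$. We can therefore fix $s$, independently of $d$, such that
$$|g_i|\le1.02/k\ \text{ always},\qquad\ell_Sg_i\ge0.48/k\ \text{ when $h_i$ is central}.$$

The average of the $K_i$ has score $g$ with
$$\ell_Sg\ge\big(\tfrac34\cdot0.48-\tfrac14\cdot1.02\big)/k=0.105/k.$$
Its squared norm in feature space is $\mathbf E\,\ell_Sg\le1.02/k$. This proves part 1.

For part 2, take $k=1$ and $r\ge(36C)^2$, and use $K_1$ alone. Choose $s$ so large that $h_1$ fails to be central with probability at most $\epsilon/4$. The hinge loss at margin $2/5$ is zero when $h_1$ is central and at most $4$ otherwise. ∎

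Approximating a parity only on the central Hamming weights is the device Daniely [10] used to prove hardness of agnostically learning halfspaces. Part 2 is an adaptation of it. In part 1, the cosine supplies the factor $k$ and the orthogonal shifts remove the margin violations.

These bounds also explain why the net construction of [3] is expensive for this family. That construction competes with every convex combination of the family. By Theorems 4 and 5 with $k=1$ and $r$ growing, no embedding of polynomial dimension and no polynomial statistical query algorithm can do so, even at constant margin. Competing with the best single metric is thus easier than competing with the convex hull of the family.

## 6 Open Questions and Discussion

Theorem 2 uses $d^{O(1/\gamma)}$ labeled examples for one Gaussian kernel, although $\mathrm{poly}(d,1/\gamma)$ examples suffice when time is unlimited [22]. Can one keep the running time and use only that many labels? Our algorithm also does not output a metric, and we do not know the complexity of finding an approximately good one.

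For fixed embeddings the exponent is linear in the number of metrics. For statistical queries we have proved only $\sqrt r$. It would be interesting to know whether an algorithm that adapts to the unlabeled data can achieve this smaller exponent. Our lower bounds cover only these two models, and the parities of Theorem 5 can be learned by Gaussian elimination when there is no label noise.

Finally, the exponent in Theorem 3 is exponential in $1/\gamma$. Is an exponent polynomial in $1/\gamma$ possible under adversarial label noise? By Theorem 5, a statistical query algorithm achieving this would have to use the assumption that the points themselves have margin.
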